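# Complex-to-Real Variance Reduction through Superadditivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features make polynomial kernels usable on large datasets, at the price of some variance in every kernel estimate. Wacker, Ohana and Filippone proved that, under a sign condition on the inputs, Complex-to-Real (CtR) Rademacher features have no larger variance than real ones of equal dimension and are optimal in their class. In this work, we give a simpler proof. Up to a common factor, the two variances are $g(c)+g(a)$ and $g(c+a)$, where the polynomial $g$ has non-negative coefficients and no constant term. The comparison therefore reduces to $(c+a)^k\ge c^k+a^k$. The same polynomial yields 1) the exact variance gap, 2) the optimality statements for both signs of $a$, and 3) the corresponding formulas for Gaussian and structured sketches.

## 1. Introduction

The polynomial kernel $k(x,y)=(x^\top y)^p$ on $\mathbb R^d$ is an inner product of tensors with $d^p$ entries. Polynomial sketches (Kar & Karnick, 2012) replace these tensors by short random vectors, each coordinate of which is a product of $p$ random projections. The resulting kernel estimate is unbiased, so its variance determines its mean squared error.

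Wacker et al. (2022) proposed to use complex projections and to keep the real and imaginary parts of each product as two real features. Such a CtR-sketch contains half as many independent products as a real sketch of the same dimension. Their main result (Theorem 4.1 there) computes the variance gap for Rademacher weights and shows that it still favors the CtR-sketch whenever $\sum_{i\ne j}x_ix_jy_iy_j\ge0$. It also asserts that complex Rademacher weights are optimal.

Their proof sorts the terms of two fourfold sums by index pattern. It then expands four $p$-th powers, isolates an auxiliary expression, and expands this expression twice more. The sign of the gap appears only after the resulting cancellations.

In this work, we obtain the sign without computing the gap. One orthogonal decomposition shows that the two sketches tie at degree one. Passing to degree $p$ applies a superadditive polynomial, which breaks the tie in favor of the CtR-sketch. Section 4 presents this argument, and Section 5 carries the variance formula over to structured sketches. The remaining details are in the appendix. No result from the cited papers is used in the proofs.

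## 2. Related Work

Theorems 4.1 and 4.2 and the formula of Section 5 are due to Wacker et al. (2022). The conference version of that paper (Wacker et al., 2023) makes the optimality claim more precise and adds a claim for inputs that violate the sign condition. We prove both forms. Our description of the earlier proof refers to Sections A.2 and A.3.2 of the 2022 version. From that work we retain the idea of expressing the variance of a real part through a variance and a pseudo-variance.

For the linear kernel, Choromanski et al. (2017) showed that complex phases exactly halve the mean squared error of structured sketches, which is the tie at degree one. Wacker et al. (2024, Theorem 3.3) computed the variance of the complex-valued estimate for general i.i.d. entries. Their formula corresponds to our expression for $u$ in Eq. (4).

Sharma et al. (2026) extend the CtR construction to TensorSketch, and Meyer & Avron (2023) compare real and complex Kronecker vectors for trace estimation. Both obtain a worst-case improvement from $3^p$ to $2^p$, whereas we compare two sketches of equal dimension on each pair of inputs.

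Our tools are classical. The orthogonal decomposition is a special case of that of Hoeffding (1948), and such calculations are standard in trace estimation (Hutchinson, 1989; Iitaka & Ebisuzaki, 2004). The polynomial $g$ is the usual expression for the variance of a product of i.i.d. factors (Goodman, 1962). Our contribution is the reduction of the CtR comparison to the superadditivity of $g$, which we have not seen elsewhere.

## 3. Preliminaries

We fix $x,y\in\mathbb R^d$ and integers $p,D\ge1$. The kernel $(\gamma x^\top y+\nu)^p$ with $\gamma,\nu\geq 0$ is covered by scaling the inputs by $\sqrt\gamma$ and appending the coordinate $\sqrt\nu$. Let

$$m:=x^\top y,\qquad N:=\|x\|^2\|y\|^2,\qquad s:=\sum_i x_i^2y_i^2,$$

$$a:=\sum_{i\ne j}x_ix_jy_iy_j=m^2-s,\qquad c:=\sum_{i\ne j}x_i^2y_j^2=N-s.$$

Since $c\pm a=\sum_{i<j}(x_iy_j\pm x_jy_i)^2$, we have $|a|\le c$.

### 3.1. Real and Complex-to-Real Sketches

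Let $w_{n,\ell}$ be independent copies of a random vector $w\in\mathbb C^d$. The sketch with $D$ rows and its real-valued kernel estimate are

$$\Phi(x)_\ell:=\frac1{\sqrt D}\prod_{n=1}^p w_{n,\ell}^\top x\quad(1\le\ell\le D),\qquad \hat k:=\operatorname{Re}\{\Phi(x)^\top\overline{\Phi(y)}\}.\tag{1}$$

We write $\hat k_{\rm CtR}$ for this estimate with $D$ complex rows. It is the inner product of the features $(\operatorname{Re}\Phi,\operatorname{Im}\Phi)\in\mathbb R^{2D}$. We write $\hat k_{\rm R}$ for the estimate with $2D$ real rows, so that both feature maps have dimension $2D$.

Rademacher weights have i.i.d. entries that are uniform on $\{\pm1\}$ in the real case and on $\{\pm1,\pm\mathrm i\}$ in the complex case. Gaussian weights have i.i.d. $\mathcal N(0,1)$ or $\mathcal{CN}(0,1)$ entries.

### 3.2. Admissible Weights

We call $w$ *admissible* if its entries are independent with $\mathbb E[w_i]=0$, $\mathbb E[|w_i|^2]=1$ and a common value $\rho=\mathbb E[w_i^2]$. This covers all i.i.d. entries with $\mathbb E[w\bar w^\top]=I_d$. Indeed, such entries are centered if $d\ge2$, and our proofs do not use centering if $d=1$.

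The distribution of $w$ will enter only through

$$r:=|\rho|^2\in[0,1],\qquad t:=\sum_i\mathbb V[|w_i|^2]\,x_i^2y_i^2\ge0.$$

We assume finite fourth moments. The remark in Section A.2 shows that this loses nothing.

## 4. Comparing Real and Complex-to-Real Sketches

### 4.1. Variances in Terms of One Polynomial

We define

$$g(z):=(m^2+z)^p-m^{2p}.$$

This polynomial has non-negative coefficients and no constant term. It is therefore non-negative and non-decreasing on $[0,\infty)$, and a comparison of monomials gives

$$g(z+z')\ge g(z)+g(z')\quad\text{and}\quad g(z)+g(-z)\ge0\qquad(z,z'\ge0).\tag{2}$$

In Sections A.1 and A.2, we show that all admissible weights satisfy

$$2D\,\mathbb V[\hat k_{\rm CtR}]=g(u)+g(v),\tag{3}$$

where

$$u:=c+ra+t,\qquad v:=a+rc+t.\tag{4}$$

Real weights have $r=1$ and hence $u=v$. Applying Eq. (3) with $2D$ rows gives $2D\,\mathbb V[\hat k_{\rm R}]=g(c+a+t)$.

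Table 1 lists the four standard cases. It uses $\mathbb V[|w_i|^2]=0$, $2$ and $1$ for Rademacher, real Gaussian and complex Gaussian entries, respectively.

*Table 1. Variances at feature dimension $2D$.*

| Sketch | $r$ | $t$ | $2D\times$ variance |
|---|---|---|---|
| Real Rademacher | $1$ | $0$ | $g(c+a)$ |
| CtR-Rademacher | $0$ | $0$ | $g(c)+g(a)$ |
| Real Gaussian | $1$ | $2s$ | $g(N+m^2)$ |
| CtR-Gaussian | $0$ | $s$ | $g(N)+g(m^2)$ |

### 4.2. Variance Reduction and Optimality

By Eq. (2), the first row of Table 1 is at least the second when $a\ge0$, and the third is always at least the fourth. This already proves both variance reductions. The full statements also give the exact gaps and the optimal weights.

**Theorem 4.1 (Rademacher sketches; Wacker et al., 2022; 2023)** *Let $b(j):=N^j-s^j\ge0$, with $b(0)=0$. All sketches below have feature dimension $2D$.*

1. *For Rademacher weights and any $x,y$,*
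$$\mathbb V[\hat k_{\rm R}]-\mathbb V[\hat k_{\rm CtR}]=\frac1{2D}\sum_{k=2}^p\sum_{j=0}^{k-1}\binom pk\binom kj\,b(j)\,a^{p-j},$$
*and this gap is non-negative if $a\ge0$.*
2. *If $a\ge0$, complex Rademacher weights minimize $\mathbb V[\hat k_{\rm CtR}]$ among all admissible weights.*
3. *For either sign of $a$, they minimize $\mathbb V[\hat k_{\rm CtR}]$ among admissible weights with $\rho=0$.*
4. *If $a<0$, the real Rademacher sketch has the least variance among all real and CtR-sketches with admissible weights.*

**Proof** See Section A.3.2.

Part 3 concerns the complex weights treated in the 2022 proof, which have independent entries with $\mathbb E[w_i^2]=0$. Parts 2 and 4 contain the optimality claims of the 2023 version, which assume i.i.d. entries.

The 2022 statement leaves these restrictions implicit, but optimality is false without them:

- For $x=(1,1)$, $y=(1,-1)$ and $p=2$, we have $a<0$. Real signs give variance zero, while the CtR-Rademacher variance is $4/D$.
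- For $x=y=(1,1)$, we have $a>0$ and a positive CtR-Rademacher variance. The non-admissible vector $w=(\varepsilon_1,\mathrm i\varepsilon_2)$ with independent signs $\varepsilon_1,\varepsilon_2$ satisfies $\mathbb E[w\bar w^\top]=I_2$ and gives variance zero.

**Theorem 4.2 (Gaussian sketches; Wacker et al., 2022)** *For Gaussian weights and any $x,y$,*

$$\mathbb V[\hat k_{\rm R}]-\mathbb V[\hat k_{\rm CtR}]=\frac1{2D}\sum_{k=0}^{p-1}\binom pk(2^k-1)\,m^{2k}N^{p-k}\ge0.$$

**Proof** See Section A.3.1.

## 5. Extension to Structured Sketches

The polynomial $g$ also describes the TensorSRHT variant of Wacker et al. (2022). This section is not needed for the theorems above.

Let $H\in\{\pm1\}^{d\times d}$ satisfy $H^\top H=dI_d$, where $d\ge2$, and let $M:=\lceil D/d\rceil d$. Independently for each $n\le p$, draw a real or complex Rademacher vector $\delta$, stack $M/d$ copies of $H\operatorname{diag}(\delta)$, and permute the $M$ rows uniformly. The first $D$ rows serve as $w_{n,1}^\top,\dots,w_{n,D}^\top$ in Eq. (1). We show in Section B that

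$$2D\,\mathbb V[\hat k]=G(u)+G(v),\qquad G(z):=g(z)+(D-1)\,g\!\left(\frac{-z}{M-1}\right),\tag{5}$$

with $(u,v)=(c,a)$ for complex $\delta$ and $u=v=c+a$ for real $\delta$.

## 6. Conclusion

The variance $c+a$ of one real Rademacher factor splits into the variance $c$ and the pseudo-variance $a$ of one complex factor. Taking a product of $p$ factors applies $g$ to the whole in the real case and to the two parts in the CtR case. Superadditivity then gives the CtR advantage and explains the condition $a\ge0$: it says that both parts are non-negative.

## A. Variances of Sketches with Independent Rows

### A.1. Reduction to a Single Factor

Let $Z:=(w^\top x)\overline{(w^\top y)}$. In Section A.2, we show that

$$\mathbb E[Z]=m,\qquad\mathbb E[|Z|^2]=m^2+u,\qquad\mathbb E[Z^2]=m^2+v.\tag{6}$$

The estimate in Eq. (1) averages $D$ independent copies of $\operatorname{Re}P$, where $P$ is a product of $p$ independent copies of $Z$. Since $2(\operatorname{Re}P)^2=|P|^2+\operatorname{Re}\{P^2\}$,

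$$2\,\mathbb V[\operatorname{Re}P]=(m^2+u)^p+(m^2+v)^p-2m^{2p}=g(u)+g(v).$$

This gives Eq. (3).

### A.2. Moments of a Single Factor

We write $Z-m=T+\sum_{i<j}Z_{ij}$, where

$$T:=\sum_i(|w_i|^2-1)\,x_iy_i,\qquad Z_{ij}:=x_iy_j\,w_i\bar w_j+x_jy_i\,\bar w_iw_j.$$

These summands are centered. The product of two different summands is centered too, whether or not one of them is conjugated, because each of its monomials contains some coordinate of $w$ exactly once. Their second moments therefore add.

The term $T$ is real with $\mathbb E[T^2]=t$. For $i\ne j$, we have $\mathbb E[|w_i\bar w_j|^2]=1$ and $\mathbb E[(w_i\bar w_j)^2]=\rho\bar\rho=r$. Hence

$$\mathbb E[|Z_{ij}|^2]=(x_i^2y_j^2+x_j^2y_i^2)+2r\,x_ix_jy_iy_j,$$

$$\mathbb E[Z_{ij}^2]=r\,(x_i^2y_j^2+x_j^2y_i^2)+2\,x_ix_jy_iy_j.$$

Summing over $i<j$ and adding $t$ yields $\mathbb E[|Z-m|^2]=u$ and $\mathbb E[(Z-m)^2]=v$. This proves Eq. (6). ∎

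**Remark (infinite fourth moments).** Fourth moments affect only $T$, so the proof stands whenever $t<\infty$, with the convention $\infty\cdot0=0$. If $t=\infty$, then $\operatorname{Im}Z$ is square-integrable and $\operatorname{Re}Z$ is not. For any $Q$ independent of $Z$, conditioning on $Q$ shows that $\operatorname{Re}\{ZQ\}$ is not square-integrable unless $\operatorname{Re}Q=0$ almost surely. By induction on $p$, the variance of $\operatorname{Re}P$ is infinite, so such weights satisfy the lower bounds of Theorem 4.1 trivially.

### A.3. Exact Gaps and Optimal Weights

The signs of both gaps were established in Section 4.2. We now prove the remaining claims.

#### A.3.1. Gaussian Weights: Proof of Theorem 4.2

By Table 1, $2D$ times the gap equals

$$g(N+m^2)-g(N)-g(m^2)=\big[(N+2m^2)^p-(N+m^2)^p\big]-(2^p-1)m^{2p}.$$

The bracket is $\sum_{k=0}^p\binom pk(2^k-1)m^{2k}N^{p-k}$, and the subtracted term is its summand for $k=p$. ∎

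#### A.3.2. Rademacher Weights: Proof of Theorem 4.1

**Part 1.** We have $m^2=s+a$ and $m^2+c=N+a$. By Table 1, $2D$ times the gap is thus $g(c+a)-g(c)-g(a)=F(N)-F(s)$, where

$$F(h):=(h+2a)^p-(h+a)^p=\sum_{k=1}^p\binom pk a^{p-k}\big[(h+a)^k-h^k\big]=\sum_{k=1}^p\sum_{j=0}^{k-1}\binom pk\binom kj h^ja^{p-j}.$$

Taking the difference replaces $h^j$ by $b(j)$. The term $k=1$ vanishes because $b(0)=0$.

**Part 2.** If $a\ge0$, Eq. (4) gives $u\ge c\ge0$ and $v\ge a\ge0$. Hence $g(u)+g(v)\ge g(c)+g(a)$.

**Part 3.** If $\rho=0$, then $g(u)+g(v)=g(c+t)+g(a+t)$. As $g'$ has non-negative coefficients and $|a+t|\le c+t$, we have $|g'(a+t)|\le g'(c+t)$. The sum is therefore non-decreasing in $t\ge0$ and is smallest at $t=0$.

**Part 4.** If $a<0$, Eq. (4) gives $u\ge c+a$ and $u+v=(1+r)(c+a)+2t\ge c+a$. With $v_-:=\max(-v,0)$, these bounds say that $u\ge(c+a)+v_-$. By monotonicity and Eq. (2),

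$$g(u)+g(v)\ge g(c+a)+g(v_-)+g(v)\ge g(c+a).$$

This covers all CtR-sketches. Real sketches satisfy $g(c+a+t)\ge g(c+a)$. ∎

## B. Variances of Structured Sketches

Fix $n$, and let $Z_1,\dots,Z_M$ be the factors $(w^\top x)\overline{(w^\top y)}$ obtained from the $M$ permuted rows. Each row on its own is a Rademacher vector, so each $Z_\ell$ satisfies Eq. (6). The $Z_\ell$ are exchangeable, and $H^\top H=dI_d$ together with $|\delta_i|=1$ gives

$$\sum_{\ell=1}^M(Z_\ell-m)=0.$$

We multiply this identity by $\overline{Z_1}-m$ or by $Z_1-m$ and take expectations. For $\ell\ne\ell'$, this yields

$$\mathbb E[Z_\ell\overline{Z_{\ell'}}]=m^2-\frac u{M-1},\qquad\mathbb E[Z_\ell Z_{\ell'}]=m^2-\frac v{M-1}.$$

Let $P_\ell$ be the product of the $p$ independent factors in row $\ell$. Since $2\operatorname{Re}P_\ell\operatorname{Re}P_{\ell'}=\operatorname{Re}\{P_\ell\overline{P_{\ell'}}+P_\ell P_{\ell'}\}$, we obtain

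$$2\operatorname{Cov}(\operatorname{Re}P_\ell,\operatorname{Re}P_{\ell'})=g\!\left(\frac{-u}{M-1}\right)+g\!\left(\frac{-v}{M-1}\right).$$

Adding these $D(D-1)$ covariances to the $D$ variances from Section A.1 and dividing by $D^2$ proves Eq. (5). ∎
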